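\documentclass[aps,pra,twocolumn,letterpaper,floatfix,nofootinbib]{revtex4-1}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\setlist{noitemsep,leftmargin=*}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\polylog}{\mathrm{polylog}}

\begin{document}

\title{A Short Proof of the Quantum Data Fitting Theorem for Non-sparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Wang, Luo and Feng showed that the solution of a regularized least squares problem with a dense $N\times N$ Hermitian matrix of condition number $\kappa$ can be prepared as a quantum state, to error $\epsilon$, in time $O(\kappa^2\sqrt N\,\polylog(N)/(\epsilon\log\kappa))$ on average over the regularization parameter. We give a simpler proof, in which no eigenvalue is estimated. The data vector is written explicitly as a sum of two terms. One contains the solution and is fixed by a product of two reflections. The other telescopes when the powers of that product are averaged. The only results imported are state preparation from the input data structure and amplitude amplification.
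\end{abstract}

\maketitle

\section{Introduction}

Since the work of Harrow, Hassidim and Lloyd \cite{HHL}, many quantum algorithms for machine learning have followed one pattern: estimate the eigenvalues of a matrix in superposition, rotate a qubit by a function of the estimate, and erase the estimate. Wiebe, Braun and Lloyd \cite{WBL} treated the Quantum Data Fitting (QDF) problem in this way for sparse matrices. The task there is to prepare a state proportional to the best parameter vector of a least squares fit.

Li, Wang, Luo and Feng (LWLF) \cite{LWLF} extended QDF to non-sparse matrices and to ridge regression \cite{HK}. Their main theorem gives the running time $O(\kappa^2\sqrt N\,\polylog(N)/(\epsilon\log\kappa))$ for dimension $N$, condition number $\kappa$ and error $\epsilon$. The proof starts from Quantum Singular Value Estimation (QSVE) \cite{KP}, which itself requires phase estimation and the spectral analysis of a quantum walk. It then recovers the signs of the eigenvalues, tracks the estimation error through a controlled rotation, and bounds the success amplitude by a case analysis.

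In this paper we prove the same result, stated below as Theorem~\ref{thm:main}, without any of these steps. The input, the output guarantee and the time bound are unchanged. The circuit is replaced by a uniform average of the powers of one unitary, and its error analysis comes down to the identity~(\ref{eq:split}). For completeness, a remark after the proof also verifies the original circuit.

\paragraph*{Related Works.}
The closest work is the filtering-based linear system solver of Dalzell, Li and Su \cite{DLS}, which improves an algorithm of Li \cite{Li} and is related to Dalzell's kernel reflection method \cite{Dalzell}. To solve $\bm{Ax}=\bm b$, they project onto the kernel of $[\beta\bm A,\,-\bm b]$ by averaging the powers of a product of two reflections, and they control the error with the effective spectral gap lemma \cite[Lemma 4.2]{LMRSS}. We use the same kind of walk, the same average and the same type of decomposition. The telescoping step is older: it is Riesz's proof of the mean ergodic theorem \cite{Riesz}.

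What we add is the choice of the kernel and of the initial vector. The solvers above would first need ridge regression to be recast as a linear system, and they are tuned with an estimate of the norm of its solution. But ridge regression with matrix $\bm F$ and parameter $\gamma$ is already a projection of the data, onto the kernel of $[\sqrt\gamma\,\bm I,\,-\bm F]$. As linear algebra this is classical, being the formula for the projection onto the graph of an operator \cite{Stone}. Using it directly removes the reduction, the column $\bm b$, the weight $\beta$ and the norm estimate.

Other quantum algorithms for regularized least squares invert an extended matrix \cite{SX,CMP}. In particular, Chakraborty, Morolia and Peduri \cite{CMP} obtain a better dependence on $\kappa$ and $\epsilon$ than Theorem~\ref{thm:main}, by means of quantum singular value transformation and variable-time amplitude amplification. Our aim is a short proof, and we claim no improvement in running time.

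\section{Regularized Least Squares Fitting}

Let $\bm F\in\mathbb C^{N\times N}$ be Hermitian with condition number at most $\kappa$, where $\kappa>1$, and let $\bm y\in\mathbb C^N$ be nonzero. For a hyper-parameter $\gamma>0$, the function $\|\bm{Fw}-\bm y\|^2+\gamma\|\bm w\|^2$ is minimized by
\begin{equation}\label{eq:solution}
\bm w^*=\bm{Fz},\qquad \bm z:=(\bm F^2+\gamma\bm I)^{-1}\bm y .
\end{equation}
We want the state $\ket{w^*}=\bm w^*/\|\bm w^*\|$, up to a global phase.

As in \cite{LWLF}, the bound $\kappa$ and the spectral norm $\|\bm F\|_*$ are known, $\gamma$ is drawn log-uniformly from $[\|\bm F\|_*^2/\kappa^2,\|\bm F\|_*^2]$, and the running time is averaged over this draw. Replacing $(\bm F,\gamma)$ by $(c\bm F,c^2\gamma)$, or $\bm y$ by $c\bm y$, with $c>0$ does not change $\ket{w^*}$. We therefore assume throughout that
\begin{equation}\label{eq:scale}
\|\bm F\|_*=\|\bm y\|=1,\qquad \|\bm F^{-1}\|_*\le\kappa .
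\end{equation}
Then $g:=\sqrt\gamma$ equals $\kappa^{-t}$, with $t$ uniform in $[0,1]$.

The objective is the squared distance from $(\bm y,\bm 0)$ to $(\bm{Fw},g\bm w)$. So the projection of $(\bm y,\bm 0)$ onto the subspace of all such pairs is
\begin{equation}\label{eq:phi}
\bm\phi:=(\bm{Fw}^*,\,g\bm w^*).
\end{equation}
The algorithm will approximate $\bm\phi$ and keep its second component.

\section{Quantum Subroutines}

The input consists of $\bm y$ and the shifted matrix $\hat{\bm F}=\bm F+\|\bm F\|_*\bm I$, held in the binary trees of Kerenidis and Prakash \cite{KP}, with the sign or phase of each entry at its leaf. Let $\bm c_j$ be the $j$th column of $\hat{\bm F}$, which is the conjugate of its $j$th row. The trees provide the Frobenius norm $\mu=\|\hat{\bm F}\|_F$, a circuit preparing $\bm y$, and circuits $P$ and $Q$ with
\begin{equation}\label{eq:tree}
P\ket0\ket j=\ket{c_j}\ket j,\qquad
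Q\ket0=\sum_j\frac{\|\bm c_j\|}{\mu}\ket j .
\end{equation}
Here $\ket{c_j}=\bm c_j/\|\bm c_j\|$, and any state may be used when the vector to be normalized is zero. As in \cite{LWLF}, we neglect the finite precision of stored numbers and of one-qubit rotations. These circuits, their inverses and their controlled versions then cost $\polylog(N)$.

Our only other tool is the following one, which LWLF also use.

\begin{thm}\label{thm:aa}
Amplitude Amplification \cite[Theorem 3 and Eq.~(8)]{BHMT}: Suppose that a unitary circuit maps $\ket0$ to a state whose projection onto a given ``good'' subspace is $\bm u\neq\bm 0$. Without knowing $\|\bm u\|$, one can prepare the state $\bm u/\|\bm u\|$ with an expected number $O(1/\|\bm u\|)$ of uses of the circuit, its inverse, the reflection about $\ket0$, and a coherent test for the good subspace.
\end{thm}

\section{Quantum Data Fitting Algorithm}

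We first remove the shift, by combining two standard constructions: the block encoding of a stored matrix \cite{KP,CGJ} and a linear combination of unitaries \cite{CW}. Attach an ancilla register to the data register $\mathbb C^N$, identify $\bm x\in\mathbb C^N$ with $\ket0\otimes\bm x$, and let $\Pi$ project the ancilla onto $\ket0$.

\begin{lem}\label{lem:block}
Let $a=\mu+1$. Then $a\le3\sqrt N$, and there is a unitary $U$ of cost $\polylog(N)$ such that $\Pi U\bm x=\bm{Fx}/a$ for all $\bm x\in\mathbb C^N$.
\end{lem}

\begin{proof}
We have $\mu\le\sqrt N\|\hat{\bm F}\|_*\le2\sqrt N$. By Eq.~(\ref{eq:tree}), the unitary $V=(Q^\dag\otimes I)\,\mathrm{SWAP}\,P$ satisfies $\Pi V\ket0\ket j=\bm c_j/\mu$. Add one qubit to the ancilla. Let $U$ rotate this qubit from $\ket0$ to $(\sqrt\mu\ket0+\ket1)/\sqrt a$, apply $V$ on the branch $\ket0$ and $-I$ on the branch $\ket1$, and undo the rotation. Then $\Pi U\bm x=(\hat{\bm F}\bm x-\bm x)/a=\bm{Fx}/a$. (If $\mu=0$, take $U=-I$.)
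\end{proof}

Now add a flag qubit and write $(\bm p,\bm q)$ for $\ket0\otimes\bm p+\ket1\otimes\bm q$, with $\Pi$ acting on both components. Put $\alpha=\sqrt{g^2+a^2}\le4\sqrt N$, and define an isometry $L$ on $\mathbb C^N$ and a unitary $W$ by
\begin{align}
L\bm x&=(g\bm x,\,-aU\bm x)/\alpha,\\
W&=(2\Pi-I)(I-2LL^\dag).\label{eq:walk}
\end{align}
The circuit for $L$ is a rotation of the flag followed by a controlled $U$. Conjugating by this circuit the sign flip on ``flag and ancilla are zero'' gives $I-2LL^\dag$. Hence a controlled $W$ costs $\polylog(N)$.

\begin{thm}[cf.\ Theorem 3 of \cite{LWLF}]\label{thm:main}
Let $\bm F\in\mathbb C^{N\times N}$ be Hermitian with condition number at most $\kappa$, and let $\hat{\bm F}=\bm F+\|\bm F\|_*\bm I$ and $\bm y\ne\bm 0$ be stored in binary trees. Given $0<\epsilon\le1$, Algorithm~\ref{alg:main} draws $\gamma$ log-uniformly from $[\|\bm F\|_*^2/\kappa^2,\|\bm F\|_*^2]$ and, whichever $\gamma$ is drawn, returns a state $\ket w$ with $\|\ket w-\ket{w^*}\|\le\epsilon$. Its expected running time is
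\[
O\big(\kappa^2\sqrt N\,\polylog(N)/(\epsilon\log\kappa)\big).
\]
\end{thm}

\begin{algorithm}[t]
\raggedright
\caption{Quantum Data Fitting by Averaging}\label{alg:main}
\KwIn{Trees for $\hat{\bm F}$ and $\bm y$, in the units of Eq.~(\ref{eq:scale}); the numbers $\kappa$ and $\epsilon$.}
\KwOut{A state within distance $\epsilon$ of $\ket{w^*}$.}
\begin{enumerate}
\item Draw $t$ uniformly from $[0,1]$ and set $g=\kappa^{-t}$, $\gamma=g^2$. Let $K$ be the least power of two with $K\ge8\kappa\sqrt N/\epsilon$.
\item Prepare $(\bm y,\bm 0)$ and a counter of $\log_2K$ qubits in the state $\ket0$.
\item Apply Hadamard gates to the counter, apply $W^k$ when it holds $k$, and apply the Hadamard gates again.
\item Amplify, by Theorem~\ref{thm:aa} applied to steps 2 and 3, the outcome in which the counter and the ancilla are $0$ and the flag is $1$. Return the data register.
\end{enumerate}
\end{algorithm}

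\begin{proof}
\emph{Correctness.} Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:PiL}
\Pi L\bm x=(g\bm x,\,-\bm{Fx})/\alpha .
\end{equation}
Since $\bm F$ is Hermitian, every vector of this form is orthogonal to $\bm\phi=(\bm{Fw}^*,g\bm w^*)$. As $\Pi\bm\phi=\bm\phi$, it follows that $L^\dag\bm\phi=\bm 0$, and so $W\bm\phi=\bm\phi$. On the other hand, $I-2LL^\dag$ negates $L\bm z$, so $(I-W)L\bm z=2\Pi L\bm z$. Using $\bm y=\bm{Fw}^*+g^2\bm z$ and $\bm w^*=\bm{Fz}$, we get
\begin{align}
(\bm y,\bm 0)&=\bm\phi+g\,(g\bm z,\,-\bm{Fz})\nonumber\\
&=\bm\phi+\frac{g\alpha}{2}(I-W)L\bm z .\label{eq:split}
\end{align}
After step 3, the part of the state with counter $0$ is therefore the telescoping sum
\begin{equation}\label{eq:average}
\frac1K\sum_{k=0}^{K-1}W^k(\bm y,\bm 0)=\bm\phi+\frac{g\alpha}{2K}(I-W^K)L\bm z .
\end{equation}
Let $\bm u$ be its part with flag $1$ and ancilla $0$. The corresponding part of $\bm\phi$ is $g\bm w^*$. Since $W$ is unitary and $\|\bm z\|=\|\bm F^{-1}\bm w^*\|\le\kappa\|\bm w^*\|$, the last term of Eq.~(\ref{eq:average}) has norm at most $(\alpha\kappa/K)\|g\bm w^*\|$. By the choice of $K$,
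\begin{equation}\label{eq:relative}
\|\bm u-g\bm w^*\|\le\frac\epsilon2\,\|g\bm w^*\| .
\end{equation}
In particular $\bm u\ne\bm 0$, and the output is $\ket w=\bm u/\|\bm u\|$. By Eq.~(\ref{eq:relative}), both $\ket w$ and $\ket{w^*}$ lie within $\epsilon/2$ of $\bm u/\|g\bm w^*\|$. Thus $\|\ket w-\ket{w^*}\|\le\epsilon$.

\emph{Complexity.} Step 3 applies $W^{2^j}$ controlled on the $j$th bit of the counter, which makes $K-1$ controlled uses of $W$ in all. One round of amplification, including its reflections, thus costs $O(K\,\polylog(N))$.

From $\bm y=(\bm F+g^2\bm F^{-1})\bm w^*$ we have $1\le(1+g^2\kappa)\|\bm w^*\|$. Together with Eq.~(\ref{eq:relative}), this gives
\begin{equation}\label{eq:rounds}
\frac1{\|\bm u\|}\le\frac2{g\|\bm w^*\|}\le2\Big(\frac1g+g\kappa\Big)=2(\kappa^t+\kappa^{1-t}).
\end{equation}
The mean of the right side over $t\in[0,1]$ is $4(\kappa-1)/\ln\kappa$. So the expected number of rounds is $O(\kappa/\log\kappa)$, and the theorem follows from $K<16\kappa\sqrt N/\epsilon$.
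\end{proof}

\paragraph*{Remark on the original circuit.}
LWLF state their theorem for a particular circuit built from QSVE. From Eq.~(\ref{eq:relative}) onward, the proof above uses only that inequality and the cost of a round, so it is enough to check these two facts for their circuit. In this remark only, we take QSVE \cite{KP} as their proof does: it is a unitary that attaches to each singular vector of $\hat{\bm F}$ an estimate of the singular value to within $\delta$, in time $O(\mu\,\polylog(N)/\delta)$, with its failure probability $1/\mathrm{poly}(N)$ disregarded. For their choice $\delta=\epsilon/(4\kappa)$, this time is $O(K\,\polylog(N))$.

Write $\bm y=\sum_j\beta_j\bm v_j$ in an orthonormal basis with $\bm{Fv}_j=\lambda_j\bm v_j$. The singular values of $\hat{\bm F}$ are $\lambda_j+1$, so subtracting $1$ from the estimates gives numbers $s_j\lambda_j$ with $|s_j-1|\le\epsilon/4$. Put $h(\lambda)=g\lambda/(\lambda^2+\gamma)$. Up to a constant factor, their controlled rotation leaves the good part $\bm u=\sum_j\beta_jh(s_j\lambda_j)\bm v_j$, while $g\bm w^*=\sum_j\beta_jh(\lambda_j)\bm v_j$. The ratio
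\[
\frac{h(\lambda)}{h(s\lambda)}=\frac{s\lambda^2+s^{-1}\gamma}{\lambda^2+\gamma}
\]
lies between $s$ and $1/s$, and hence so does its reciprocal. Therefore $|h(s_j\lambda_j)/h(\lambda_j)-1|\le\epsilon/3$ for all $j$, which implies Eq.~(\ref{eq:relative}).

\section{Further Discussions and Conclusions}

We have derived the theorem of LWLF from one explicit decomposition of the data vector. The proof of Theorem~\ref{thm:main} diagonalizes neither $\bm F$ nor $W$, and Eq.~(\ref{eq:average}) is exact, so no failure probability of a subroutine has to be carried through the amplification. Signs of eigenvalues never arise. The shift in $\hat{\bm F}$ appears only because it is part of the hypothesis, and Lemma~\ref{lem:block} undoes it at once.

The condition number enters twice: through $\|\bm z\|\le\kappa\|\bm w^*\|$, which fixes the length of the average, and through Eq.~(\ref{eq:rounds}), which fixes the number of rounds. If $\gamma\in[\kappa^{-2},1]$ is prescribed instead of drawn, the same proof gives the expected time
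\[
O\big((\gamma^{-1/2}+\kappa\gamma^{1/2})\,\kappa\sqrt N\,\polylog(N)/\epsilon\big).
\]
This bound scales as $\kappa^{3/2}$ at $\gamma=1/\kappa$ and as $\kappa^2$ at both ends of the interval. The factor $1/\log\kappa$, here as in \cite{LWLF}, comes only from averaging over $\gamma$.

\end{document}
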